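# Short Proofs for Sieve Inference on Semi-nonparametric Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chen, Liao and Sun (2014) that plug-in sieve M estimators of possibly irregular functionals are asymptotically normal. We use their assumptions and two feasibility conditions of the kind their proof uses tacitly. The argument consists of one comparison with an exact quadratic and one affine identity. We also shorten the proofs of their two companion results. Under their mixing, density ratio and moment conditions, one elementary covariance bound shows that temporal dependence drops out of the asymptotic variance. Under their conditions for variance estimation, one expansion gives the t and F limits. For these we take the basis to be Riemann integrable and, for several functionals, require a uniformly nonsingular correlation matrix.

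JEL Classification: C12, C14, C32

Keywords: Sieve M Estimation; Irregular Functional; Quadratic Approximation; Covariance Inequality; F Distribution

## 1 Introduction

Many parameters of semi-nonparametric time series models, such as the value of a regression function at a point, cannot be estimated at the $\sqrt T$ rate. Chen, Liao and Sun (2014, hereafter CLS) treat these irregular functionals and the regular ones together. Their main result, Theorem 3.1, is the asymptotic normality of the plug-in sieve M estimator. From it they derive a variance formula for irregular functionals and autocorrelation robust tests. We cite the numbering of their June 2013 version.

The proof in CLS moves the estimator in the direction of a Riesz representer. This idea appears in Shen (1997) and Chen and Shen (1998), and versions of it are used by Chen and Liao (2014), Chen and Pouzo (2015), and Qiu, Luedtke and Carone (2021). Related expansions hold under other hypotheses. Chen and Christensen (2015) study series least squares, van der Laan et al. (2025) study smooth functionals of M-estimands, and Luo and Zhou (2026) study time series M-regression.

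We first prove the normality theorem under Assumptions 3.1–3.4 of CLS and the feasibility conditions of Section 3.2. We subtract a quadratic from the sample criterion and compare the estimator with a single point uphill from it. This replaces the separate empirical and population expansions of CLS, and their two-sided argument in stochastic orders, by the one deterministic line (B.1). That line also covers the stated optimization tolerance $o_p(T^{-1})$ for any given step size $\varepsilon_T$, whereas the original proof takes the error to be $O_p(\varepsilon_T^2)$.

The direction of perturbation is still Shen's. Comparison with a quadratic is classical (van der Vaart, 1998, Theorem 5.23), and Kuchibhotla (2018) gives deterministic inequalities for smooth criteria. Our proof of this theorem is thus a more economical use of known ideas, and the saving is modest because the original is not long.

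The savings are larger in the companion results. To remove temporal dependence from the variance, CLS follow the kernel literature (see Fan and Yao, 2003). They bound short and long lags differently, invoke Davydov's inequality, and construct a cutoff that balances the two bounds. We observe that their moment condition makes a single $L^p$ norm of the score negligible, and that under their dependence conditions this norm controls all lags at once. Neither a cutoff nor an imported covariance inequality is needed. For the t and F limits, under the conditions of Section 5, one inequality replaces the seven displays (B.8)–(B.14) that CLS devote to the estimated representer.

Section 2 fixes the setting. Sections 3, 4 and 5 state the three results, and Section 6 concludes. Appendix A records a by-product of the variance argument. Appendix B proves the main results without using any result of CLS.

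**Notation.** We write $\|X\|_p=(E|X|^p)^{1/p}$ and $\mu_T\{g(Z)\}=T^{-1}\sum_{t=1}^T[g(Z_t)-Eg(Z_t)]$. "With probability approaching one" is abbreviated to wpa1. Outer probability is understood where measurability is in doubt.

## 2 Sieve M Estimation

Let $\{Z_t\}$ be strictly stationary, and let $\alpha_0$ maximize $E\ell(Z,\alpha)$ over a parameter space $\mathcal A$. The model behind $\ell$ may be misspecified. The target is $f(\alpha_0)$ for a known real functional $f$.

Put $L_T(\alpha)=T^{-1}\sum_{t=1}^T\ell(Z_t,\alpha)$. Given a sieve $\mathcal A_T$, the estimator $\widehat\alpha_T\in\mathcal A_T$ has optimization error

$$\omega_T\equiv\sup_{\alpha\in\mathcal A_T}L_T(\alpha)-L_T(\widehat\alpha_T)=o_p(T^{-1}).\tag{2.1}$$

As in CLS, a rate $\|\widehat\alpha_T-\alpha_0\|=O_p(\xi_T)$ is taken as given, in the norm described next. Hence $\widehat\alpha_T$ lies wpa1 in

$$\mathcal B_T\equiv\{\alpha\in\mathcal A_T:\|\alpha-\alpha_0\|\le\xi_T\log\log T\}.$$

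## 3 Asymptotic Normality of Sieve M Estimators

### 3.1 Local Geometry

The local differences $\alpha-\alpha_0$ belong to a Hilbert space $\mathcal V$, whose inner product $\langle\cdot,\cdot\rangle$ is minus the second derivative of $E\ell(Z,\cdot)$ at $\alpha_0$. The linear span of $\mathcal B_T$ is finite dimensional. Let $\alpha_{0,T}$ be its point closest to $\alpha_0$, and let $\mathcal V_T\subset\mathcal V$ be its space of directions. Thus

$$\alpha-\alpha_{0,T}\in\mathcal V_T\ \text{ for }\alpha\in\mathcal B_T,\qquad \alpha_{0,T}-\alpha_0\perp\mathcal V_T.\tag{3.1}$$

Let $D_\alpha[v]$ be the pathwise derivative of $f$ at $\alpha$ in the direction $v$, and put $D=D_{\alpha_0}$. When $D$ is linear, its *sieve Riesz representer* $v_T^*\in\mathcal V_T$ is defined by

$$D[v]=\langle v_T^*,v\rangle\quad\text{for all }v\in\mathcal V_T.\tag{3.2}$$

The score $\Delta(Z,\alpha_0)[v]$ is the linear approximation to $\ell(Z,\alpha_0+v)-\ell(Z,\alpha_0)$ that appears in Assumption 3.3. Define

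$$\sigma_T^2\equiv Var\Big(T^{-1/2}\sum_{t=1}^T\Delta(Z_t,\alpha_0)[v_T^*]\Big),\qquad u_T^*\equiv\frac{v_T^*}{\sigma_T},\qquad S_T\equiv\mu_T\{\Delta(Z,\alpha_0)[u_T^*]\}.$$

CLS write $\|v_T^*\|_{sd}$ for $\sigma_T$. As they do, we take the score to have mean zero, $0<\sigma_T<\infty$, and $\|v_T^*\|$ to be bounded away from zero.

### 3.2 Asymptotic Normality

Fix one positive sequence $\varepsilon_T=o(T^{-1/2})$. The following four assumptions are those of CLS.

**Assumption 3.1 (functional)** *(i) $D$ is linear on $\mathcal V$;*

*(ii) $\sup_{\alpha\in\mathcal B_T}|f(\alpha)-f(\alpha_0)-D[\alpha-\alpha_0]|=o(T^{-1/2}\|v_T^*\|)$;*

*(iii) either (a) $\|v_T^*\|\nearrow\infty$ and $D[\alpha_{0,T}-\alpha_0]=o(T^{-1/2}\|v_T^*\|)$; or (b) $D$ has a Riesz representer $v^*$ on $\mathcal V$, $\|v_T^*\|\nearrow\|v^*\|$, and $\|v^*-v_T^*\|\,\|\alpha_{0,T}-\alpha_0\|=o(T^{-1/2})$.*

**Assumption 3.2 (variance)** $\|u_T^*\|=O(1)$.

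**Assumption 3.3 (criterion)** *(i) $\Delta(Z,\alpha_0)[v]$ is linear in $v\in\mathcal V$. For both choices of $h=\pm\varepsilon_Tu_T^*$:*

$$\text{(ii)}\quad\sup_{\alpha\in\mathcal B_T}\mu_T\{\ell(Z,\alpha+h)-\ell(Z,\alpha)-\Delta(Z,\alpha_0)[h]\}=O_p(\varepsilon_T^2);$$

$$\text{(iii)}\quad\sup_{\alpha\in\mathcal B_T}\Big|E[\ell(Z,\alpha+h)-\ell(Z,\alpha)]+\frac{\|\alpha+h-\alpha_0\|^2-\|\alpha-\alpha_0\|^2}{2}\Big|=O(\varepsilon_T^2).$$

**Assumption 3.4 (CLT)** $\sqrt T\,S_T\to_dN(0,1)$.

The estimator also needs room to move within the sieve. Fix possibly random integers $N_T\ge1$ such that

$$\tau_T\equiv N_T\varepsilon_T=o_p(T^{-1/2})\quad\text{and}\quad\omega_T=O_p(\tau_T^2).\tag{3.3}$$

By (2.1), $N_T=\lfloor\sqrt{\omega_T}/\varepsilon_T\rfloor+1$ always qualifies. If $\omega_T=O_p(\varepsilon_T^2)$, so does $N_T=1$.

**Condition F (feasibility)** *Wpa1, $\widehat\alpha_T+j\varepsilon_Tu_T^*\in\mathcal B_T$ for all integers $|j|\le N_T$.*

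**Theorem 3.1** *Suppose that Condition F and Assumptions 3.1(i)–(ii), 3.2 and 3.3 hold.*

*(a) If $\alpha_{0,T}\in\mathcal B_T$ for large $T$, then*

$$\sqrt T\,[f(\widehat\alpha_T)-f(\alpha_{0,T})]/\sigma_T=\sqrt T\,S_T+o_p(1).$$

*(b) If Assumptions 3.1(iii) and 3.4 hold, then*

$$\sqrt T\,[f(\widehat\alpha_T)-f(\alpha_0)]/\sigma_T=\sqrt T\,S_T+o_p(1)\to_dN(0,1).$$

**Remark 3.2** The two feasibility conditions lose nothing relative to the original proof. That proof begins by asserting Condition F with $N_T=1$, and its display (B.1) uses $\omega_T=O_p(\varepsilon_T^2)$. Its display (B.4) applies Assumption 3.1(ii) at $\alpha_{0,T}$, which presumes $\alpha_{0,T}\in\mathcal B_T$.

Under Assumption 3.2, both conditions are automatic for a linear sieve with $T^{-1/2}=O(\xi_T)$. The points in Condition F are then sieve points within $O_p(\xi_T)$ of $\alpha_0$, and $\alpha_{0,T}$ is the sieve point nearest to $\alpha_0$.

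Condition F cannot simply be omitted. Take i.i.d. $N(0,1)$ data, $\ell(z,\alpha)=z\alpha-\alpha^2/2$, $f(\alpha)=\alpha$ and $\mathcal A_T=T^{-1/2}\mathbb Z$. Assumptions 3.1–3.4 hold with zero remainders, but $\sqrt T\,\widehat\alpha_T$ is an integer and has no normal limit.

## 4 Asymptotic Variances for Irregular Functionals

Put $s_T(Z)=\Delta(Z,\alpha_0)[v_T^*]$, and let $\rho_T(t)$ be the correlation of $s_T(Z_1)$ and $s_T(Z_{t+1})$. Stationarity gives

$$\frac{\sigma_T^2}{\|s_T\|_2^2}=1+2\sum_{t=1}^{T-1}\Big(1-\frac tT\Big)\rho_T(t).\tag{4.1}$$

The strong mixing coefficient $a(t)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $k$, $A\in\sigma(Z_i:i\le k)$ and $B\in\sigma(Z_i:i\ge k+t)$. It is nonincreasing in $t$.

**Assumption 4.1** *(i) For every $t\ge1$, the law of $(Z_1,Z_{t+1})$ has a density $k_t\le C$ with respect to the product of its marginals. For some $\gamma,\eta>0$:*

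$$\text{(ii)}\ \ \sum_{t\ge1}t^\gamma a(t)^{\eta/(2+\eta)}<\infty;\qquad\text{(iii)}\ \ \theta_T\equiv\frac{\|s_T\|_1^\gamma\,\|s_T\|_{2+\eta}}{\|s_T\|_2^{1+\gamma}}\to0.$$

These are Assumptions 4.3(i) and 4.4 of CLS.

**Lemma 4.1** *Suppose that Assumption 4.1(i) holds, $1<p<\infty$ and $0<\lambda<1-1/p$. There is a constant $K=K(C,p,\lambda)$ such that, for all $t\ge1$ and all $g$ with $\|g(Z)\|_p<\infty$,*

$$|Cov(g(Z_1),g(Z_{t+1}))|\le K\,a(t)^\lambda\,\|g(Z)\|_p^2.$$

The lemma allows $p\le2$, which Davydov's inequality does not. It is an instance of the interpolation between measures of dependence studied by Bradley and Bryc (1985) and Bradley, Bryc and Janson (1987), and we claim no novelty for it. We prove it by integrating over level sets, a device of Hoeffding that Rio (1993) used for mixing sequences.

**Theorem 4.1** *Under Assumption 4.1,*

$$\sum_{t\ge1}|\rho_T(t)|=O\big(\theta_T^{2/(1+\gamma)}\big)=o(1)\qquad\text{and}\qquad\sigma_T/\|s_T\|_2\to1.$$

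*If in addition $\|v_T^*\|=O(\|s_T\|_2)$ and Condition F and Assumptions 3.1, 3.3 and 3.4 hold, then*

$$\sqrt T\,[f(\widehat\alpha_T)-f(\alpha_0)]/\|s_T\|_2\to_dN(0,1).$$

This covers Theorem 4.1 and Proposition 4.2 of CLS taken together. Their eigenvalue Assumption 4.2 implies $\|v_T^*\|=O(\|s_T\|_2)$, since both squared norms are quadratic forms in the coefficients of $v_T^*$. We do not need their intermediate Assumption 4.1(ii), which concerns a lag cutoff $d_T$. It follows from our bound for any sufficiently slowly increasing $d_T$.

## 5 Autocorrelation Robust Inference

Now let $\ell$ have pathwise derivatives $\Delta(Z,\alpha)[v]$ and $r(Z,\alpha)[v,w]$, linear in each direction, with $\langle v,w\rangle=-E\,r(Z,\alpha_0)[v,w]$. The estimated representer $\widehat v_T^*\in\mathcal V_T$ solves

$$D_{\widehat\alpha_T}[v]=\langle v,\widehat v_T^*\rangle_T\ \text{ for all }v\in\mathcal V_T,\qquad\langle v,w\rangle_T\equiv-T^{-1}\sum_{t=1}^Tr(Z_t,\widehat\alpha_T)[v,w].$$

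Consider $q$ functionals $\mathbf f=(f_1,\dots,f_q)'$, with representers $\mathbf v_T^*$ and $\widehat{\mathbf v}_T^*$ on which linear maps act componentwise. Fix $M\ge q$ and Riemann integrable orthonormal functions $\phi_0\equiv1,\phi_1,\dots,\phi_M$ on $[0,1]$. Put

$$\bar\phi_m=T^{-1}\sum_{t=1}^T\phi_m(t/T),\qquad G_m(\alpha)[v]=T^{-1/2}\sum_{t=1}^T\phi_m(t/T)\Delta(Z_t,\alpha)[v],$$

and $\Sigma_T=Var(G_0(\alpha_0)[\mathbf v_T^*])$. The Wald statistic uses the orthonormal series variance estimator of Phillips (2005) and Sun (2013):

$$U_T=\sqrt T\,[\mathbf f(\widehat\alpha_T)-\mathbf f(\alpha_0)],\qquad\widehat\Lambda_m=G_m(\widehat\alpha_T)[\widehat{\mathbf v}_T^*],$$

$$\widehat\Sigma_T=\frac1M\sum_{m=1}^M\widehat\Lambda_m\widehat\Lambda_m',\qquad F_T=U_T'\widehat\Sigma_T^{-1}U_T/q.$$

The next two assumptions are those of CLS in this notation. All bounds are uniform over $\alpha\in\mathcal B_T$, unit vectors $v,w\in\mathcal V_T$ and $0\le m\le M$.

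**Assumption 5.1** *For a positive sequence $\kappa_T\to0$:*

*(i) $E\{r(Z,\alpha)[v,w]-r(Z,\alpha_0)[v,w]\}=O(\kappa_T)$;*

*(ii) $\mu_T\{r(Z,\alpha)[v,w]\}=O_p(\kappa_T)$;*

*(iii) $D_\alpha[v]-D[v]=O(\kappa_T)$.*

**Assumption 5.2** *$\sqrt T\kappa_T\xi_T\to0$, and:*

*(i) $G_m(\alpha)[v]-G_m(\alpha_0)[v]-\sqrt T\,\bar\phi_mE\Delta(Z,\alpha)[v]=o_p(1)$;*

*(ii) $E\Delta(Z,\alpha)[v]+\langle v,\alpha-\alpha_0\rangle=O(\kappa_T\xi_T)$;*

*(iii) $G_m(\alpha_0)[v]=O_p(1)$;*

*(iv) $\big(\Sigma_T^{-1/2}G_m(\alpha_0)[\mathbf v_T^*]\big)_{m=0}^M\to_d(\zeta_m)_{m=0}^M$, where the $\zeta_m$ are i.i.d. $N(0,I_q)$.*

CLS phrase (iv) as an approximation by weighted Gaussian sums. Riemann integrability ensures that those sums have the stated limit, as their proof also requires.

**Theorem 5.1** *Suppose that each $f_j$ satisfies Condition F and Assumptions 3.1–3.3 and 5.1, and that Assumption 5.2 holds. Suppose also that the eigenvalues of the correlation matrix associated with $\Sigma_T$ are bounded away from zero. Then*

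$$\Sigma_T^{-1/2}(U_T,\widehat\Lambda_1,\dots,\widehat\Lambda_M)\to_d(\zeta_0,\dots,\zeta_M),\qquad\frac{M-q+1}{M}F_T\to_dF_{q,M-q+1}.$$

*For $q=1$, $U_T/\widehat\Sigma_T^{1/2}\to_dt(M)$. The limit of $(\widehat\Lambda_1,\dots,\widehat\Lambda_M)$ does not require Assumption 3.1(ii)–(iii).*

For $q=1$ the correlation condition is empty, and we recover Theorem 5.1 of CLS. For $q>1$ it is an addition to the stated hypotheses of their Theorem 5.2. We use it to multiply componentwise remainders by $\Sigma_T^{-1/2}$, a step that their display (5.8) takes without comment.

## 6 Conclusion

Under the conditions stated above, each of the three results rests on one elementary inequality. Normality follows because a near maximizer cannot sit where the approximating quadratic is steep. The variance formula follows because one $L^p$ norm bounds all the autocovariances. The t and F limits follow because a Riesz representer is stable under small changes of the functional and the inner product. As in CLS, the high-level assumptions must be checked in each application.

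# Appendix

## A Long Run Variance without the Moment Condition

This appendix is not needed for the main results. Appendix A of CLS examines the moment condition, our Assumption 4.1(iii), separately for evaluation and weighted integration functionals. It takes $\gamma>\eta/(2+\eta)$, which by (B.4) below gives $a(t)=O(t^{-c})$ for some $c>2$. At this mixing rate the moment condition can be replaced.

**Proposition A.1** *Suppose that Assumption 4.1(i) holds and $a(t)=O(t^{-c})$ with $c>2$. Then $\sum_{t\ge1}|\rho_T(t)|\to0$ under either of the following conditions:*

*(a) $\|s_T\|_1/\|s_T\|_2\to0$;*

*(b) the spaces $\mathcal V_T$ are nested, $\|v_T^*\|\to\infty$, $\|v_T^*\|=O(\|s_T\|_2)$, and $v\mapsto\Delta(Z,\alpha_0)[v]$ is a bounded linear map from $\mathcal V$ to $L^2$.*

**Proof.** Lemma 4.1 with $p=2$ and $1/c<\lambda<1/2$ gives the summable bound $|\rho_T(t)|\le Ka(t)^\lambda$. By dominated convergence, it suffices to show that $\rho_T(t)\to0$ for each fixed $t$. Let $P_Z$ be the law of $Z$ and put $g_T=s_T/\|s_T\|_2$. Then

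$$\rho_T(t)=\iint g_T(z)g_T(z')k_t(z,z')\,dP_Z(z)\,dP_Z(z').$$

Under (a), the absolute value is at most $C\|g_T\|_1^2\to0$.

Under (b), the vectors $w_T=v_T^*/\|s_T\|_2$ are bounded and lie in $\bigcup_n\mathcal V_n$. For each $v$ in this union and large $T$, $\langle w_T,v\rangle=D[v]/\|s_T\|_2\to0$. So $w_T\to0$ weakly, and its image $g_T$ tends weakly to zero in $L^2(P_Z)$. Product functions span a dense subspace of $L^2(P_Z\otimes P_Z)$, so the unit vectors $g_T(z)g_T(z')$ tend weakly to zero in that space. The bounded function $k_t$ belongs to it, and hence $\rho_T(t)\to0$. ■

## B Proofs of the Main Results

**Proof of Theorem 3.1.** Write $u=u_T^*$, and drop the subscript $T$ from $\widehat\alpha,\varepsilon,\tau,\omega$ and $N$. Define

$$Q(\alpha)=\mu_T\{\Delta(Z,\alpha_0)[\alpha-\alpha_0]\}-\tfrac12\|\alpha-\alpha_0\|^2,\qquad W=L_T-Q.$$

The two expressions in Assumption 3.3(ii)–(iii) add up to $W(\alpha+h)-W(\alpha)$. So a step $\pm\varepsilon u$ from any point of $\mathcal B_T$ raises $W$ by at most a common amount $R=O_p(\varepsilon^2)$.

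The slope of $Q$ at $\widehat\alpha$ in the direction $u$ is $g=S_T-\langle u,\widehat\alpha-\alpha_0\rangle$. Take the uphill point $\widetilde\alpha=\widehat\alpha+\operatorname{sign}(g)\tau u$, with $\operatorname{sign}(0)=1$. On the event in Condition F, $N$ steps within $\mathcal B_T$ lead from $\widetilde\alpha$ back to $\widehat\alpha$. Therefore

$$\tau|g|-\tfrac12\tau^2\|u\|^2=Q(\widetilde\alpha)-Q(\widehat\alpha)=[L_T(\widetilde\alpha)-L_T(\widehat\alpha)]+[W(\widehat\alpha)-W(\widetilde\alpha)]\le\omega+NR.\tag{B.1}$$

Dividing by $\tau=N\varepsilon$ and using (3.3) and Assumption 3.2, we get

$$|S_T-\langle u,\widehat\alpha-\alpha_0\rangle|\le\omega/\tau+R/\varepsilon+\tfrac12\tau\|u\|^2=o_p(T^{-1/2}).\tag{B.2}$$

Now put $b=D[\alpha_{0,T}-\alpha_0]$. By (3.1) and (3.2), $D[\alpha-\alpha_0]=b+\langle v_T^*,\alpha-\alpha_0\rangle$ on $\mathcal B_T$. Assumptions 3.1(ii) and 3.2 therefore give, uniformly on $\mathcal B_T$,

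$$[f(\alpha)-f(\alpha_0)-b]/\sigma_T=\langle u,\alpha-\alpha_0\rangle+o(T^{-1/2}).\tag{B.3}$$

The right side is $S_T+o_p(T^{-1/2})$ at $\widehat\alpha$ by (B.2), and $o(T^{-1/2})$ at $\alpha_{0,T}$ by (3.1). Subtracting proves (a).

Part (b) follows from (B.3) at $\widehat\alpha$ and Assumptions 3.2 and 3.4, provided $b=o(T^{-1/2}\|v_T^*\|)$. Assumption 3.1(iii)(a) says exactly this. Under 3.1(iii)(b), it follows from $b=\langle v^*-v_T^*,\alpha_{0,T}-\alpha_0\rangle$ and the Cauchy–Schwarz inequality. ■

**Proof of Lemma 4.1.** Necessarily $C\ge1$. For $A\in\sigma(Z_1)$ and $B\in\sigma(Z_{t+1})$,

$$|Cov(1_A,1_B)|\le\min\{a(t),\,CP(A)P(B)\}\le C\,a(t)^\lambda[P(A)P(B)]^{1-\lambda}.$$

Scale $g$ so that $\|g(Z)\|_p=1$, and write $g=\int_0^\infty(1\{g>x\}-1\{g<-x\})\,dx$. By Markov's inequality, each event here has probability at most $\min(1,x^{-p})$. Fubini's theorem applies because $E|g(Z_1)g(Z_{t+1})|\le C\|g(Z)\|_1^2$. It gives

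$$|Cov(g(Z_1),g(Z_{t+1}))|\le4C\,a(t)^\lambda\Big(\int_0^\infty\min(1,x^{-p})^{1-\lambda}dx\Big)^2.$$

The integral is finite since $p(1-\lambda)>1$. ■

**Proof of Theorem 4.1.** Put $\nu=(1+\gamma)(2+\eta)$. Since $a$ is nonincreasing,

$$\frac{t^{1+\gamma}}{1+\gamma}\,a(t)^{\eta/(2+\eta)}\le\sum_{j\le t}j^\gamma a(j)^{\eta/(2+\eta)}=O(1),\quad\text{so}\quad a(t)=O(t^{-\nu/\eta}).\tag{B.4}$$

Define $p$ by

$$\frac1p=\frac{\gamma}{1+\gamma}+\frac1\nu=1-\frac{1+\eta}{\nu}.$$

Hölder's inequality gives $\|s_T\|_p^{1+\gamma}\le\|s_T\|_1^\gamma\|s_T\|_{2+\eta}$. Choose $\lambda$ with $\eta/\nu<\lambda<(1+\eta)/\nu$. Then Lemma 4.1 applies and $\sum_ta(t)^\lambda<\infty$, so

$$\sum_{t\ge1}|\rho_T(t)|\le K\,\frac{\|s_T\|_p^2}{\|s_T\|_2^2}\sum_{t\ge1}a(t)^\lambda=O\big(\theta_T^{2/(1+\gamma)}\big).$$

By (4.1), $\sigma_T/\|s_T\|_2\to1$. With $\|v_T^*\|=O(\|s_T\|_2)$ this gives Assumption 3.2, and Theorem 3.1(b) gives the last claim. ■

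**Proof of Theorem 5.1.** Fix one component of $\mathbf f$ and put $d=\widehat v_T^*-v_T^*$. We bound $d$ by the argument of Strang's first lemma (Ciarlet, 1978, Section 4.1). Assumption 5.1 provides $e=O_p(\kappa_T)$ such that wpa1, for all $v,w\in\mathcal V_T$,

$$|\langle v,w\rangle_T-\langle v,w\rangle|\le e\|v\|\|w\|,\qquad|D_{\widehat\alpha_T}[v]-D[v]|\le e\|v\|.$$

In particular, $\widehat v_T^*$ is well defined wpa1. The equations defining the two representers give

$$(1-e)\|d\|^2\le\langle d,d\rangle_T=(D_{\widehat\alpha_T}-D)[d]+\langle d,v_T^*\rangle-\langle d,v_T^*\rangle_T\le e(1+\|v_T^*\|)\|d\|.$$

Since $1+\|v_T^*\|=O(\sigma_T)$, it follows that $\|d\|/\sigma_T=O_p(\kappa_T)$.

By Assumption 5.2(i)–(ii), uniformly in $v\in\mathcal V_T$,

$$G_m(\widehat\alpha_T)[v]=G_m(\alpha_0)[v]-\bar\phi_m\sqrt T\,\langle v,\widehat\alpha_T-\alpha_0\rangle+o_p(1)\|v\|.$$

At $v=d/\sigma_T$, Assumption 5.2(iii) shows that the right side is $O_p(\kappa_T(1+\sqrt T\xi_T))=o_p(1)$. At $v=u_T^*$ and for $m\ge1$, the middle term is $o_p(1)$. This is because $\bar\phi_m\to\int_0^1\phi_m\phi_0=0$, while (B.2) holds and $\sqrt TS_T$ has variance one. Adding the two evaluations gives the first relation below, and Theorem 3.1(b) gives the second:

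$$\widehat\Lambda_m=G_m(\alpha_0)[v_T^*]+o_p(\sigma_T)\quad(1\le m\le M),\qquad U_T=G_0(\alpha_0)[v_T^*]+o_p(\sigma_T).$$

Here we used only the expansion in Theorem 3.1(b), whose proof does not involve Assumption 3.4.

Return to the vector $\mathbf f$, and let $\Gamma_T$ be the diagonal matrix of the $q$ values of $\sigma_T$. The squared operator norm of $\Sigma_T^{-1/2}\Gamma_T$ is the reciprocal of the smallest eigenvalue of the correlation matrix, and so is bounded. The remainders are therefore $o_p(1)$ after multiplication by $\Sigma_T^{-1/2}$, and Assumption 5.2(iv) gives the joint limit.

The statistic $F_T$ is unchanged by this multiplication, and $\sum_{m=1}^M\zeta_m\zeta_m'$ is almost surely invertible. By the continuous mapping theorem,

$$qF_T\to_d\zeta_0'\Big(M^{-1}\sum_{m=1}^M\zeta_m\zeta_m'\Big)^{-1}\zeta_0.$$

For i.i.d. $N(0,I_q)$ vectors with $M\ge q$, this variable is distributed as $\frac{Mq}{M-q+1}F_{q,M-q+1}$ (Hotelling, 1931). For $q=1$, the same argument gives $U_T/\widehat\Sigma_T^{1/2}\to_d\zeta_0/(M^{-1}\sum_{m=1}^M\zeta_m^2)^{1/2}$, which is $t(M)$. ■
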